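# Free Risk Certificates for Mixable Losses, and the Minimax Price for Bounded Losses

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that under a bounded mixable loss, every learning algorithm can be certified at no first-order cost, at almost all sample sizes. From $m$ examples we build an aggregate of its checkpoints and a distribution-free bound on the risk of that aggregate. Outside a set of $m$ of logarithmic density zero, the bound is at most the risk of the best checkpoint, plus the slack of a test set of $m$ *fresh* examples, plus $o(m^{-1/2})$. Nothing is assumed about the complexity, stability or convergence of the algorithm. For general bounded losses, at high confidence, we determine up to universal constants the best certificate that any method can guarantee. It depends on the learning curve, the KL complexity, and how far checkpoints disagree about which examples are difficult, and it can exceed the risk by order $m^{-1/3}$.

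## 1 INTRODUCTION AND OVERVIEW

A risk certificate is a number, computed from the data, which exceeds the risk of a learned predictor with probability at least $1-\delta$. The usual way to obtain one is to withhold $k$ of the $m$ examples. This gives roughly

$$\text{risk after training on } m-k \text{ examples}\;+\;\sqrt{\frac{\log(1/\delta)}{2k}},$$

so each example helps one term at the expense of the other.

Self-certified learning (Freund, 1998; Pérez-Ortiz et al., 2021) aims to use every example for both purposes, and is one of the main motivations for numerically tight PAC-Bayes bounds. Those bounds pay for the reuse through a complexity term, and often lose to a test set as a result (Foong et al., 2021). The ideal would be

$$\text{risk after training on } m \text{ examples}\;+\;\sqrt{\frac{\log(1/\delta)}{2m}}.\tag{1}$$

We ask *when (1) can be achieved, and what the best certificate is when it cannot*.

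### 1.1 NOTATION

Let $\ell:\mathcal W\times\mathcal Z\to[0,1]$ be a loss and let $Z_1,Z_2,\dots$ be i.i.d. from $\mathcal D$. We write $Pf=\mathbb E_{Z\sim\mathcal D}f(Z)$ and $\|f\|^2=Pf^2$. The risk is $\mathcal L(w)=P\ell(w,\cdot)$. Both $\ell$ and $\mathcal L$ extend linearly to posteriors $\rho$ on $\mathcal W$. All maps are assumed measurable.

An algorithm $\mathcal A$ produces *checkpoints* $w_n=\mathcal A(Z_{1:n})$ for $n\ge0$. Internal randomness is handled by conditioning on it. A *self-certified learner* at level $\delta$ is any map, possibly randomised, from $Z_{1:m}$ to a pair $(\hat\rho,U)$ such that $\mathbb P(\mathcal L(\hat\rho)\le U)\ge1-\delta$ for every $\mathcal D$.

Throughout, $L=\log(1/\delta)$. The letters $c,C,\delta_0$ denote positive universal constants, and $c,C$ may change between occurrences.

**Our contributions.** For mixable losses we attain (1) for every algorithm, with the same leading constant, at almost all sample sizes (Theorem 3). This follows from a finite-sample oracle inequality (Theorem 2). It covers the square loss, bounded cross-entropy, and binary classification with abstention at any cost below $1/2$.

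For general bounded losses we give a certificate and a matching lower bound against all self-certified learners (Theorem 4). We also show that Theorem 3 fails polynomially without mixability (Theorem 5).

### 1.2 EXCESS LOSSES AND ONLINE ESTIMATORS

Our starting point is Biggs and Guedj (2022). Building on Mhammedi et al. (2019), they subtract from the loss on each example the loss of a predictor trained on the earlier ones. Their bound on the generalisation gap relaxes to

$$C\left(\sqrt{\widehat V\,\frac{\mathrm{KL}(\rho,\pi)+\log(m/\delta)}{m}}+\frac{\mathrm{KL}(\rho,\pi)+\log(m/\delta)}{m}+\sqrt{\frac Lm}\right),\tag{2}$$

where $\widehat V$ measures disagreement between the posterior and the online estimators. The divergence from the prior $\pi$ remains, and $\widehat V$ is small only if the algorithm happens to be stable. Recursive PAC-Bayes (Wu et al., 2024) chains excess losses over several stages, paying a divergence at each.

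The closest work to our Theorem 1 is the *cram* method of Jia et al. (2024). It telescopes the value of the final predictor and tests each increment on the remaining data, and our estimator is a dyadic version of theirs. They prove asymptotic normality when successive predictors differ by $o(n^{-1-\epsilon})$. We show that under a mixable loss, the stability needed can be created for any algorithm.

### 1.3 CROSS-VALIDATION AND LOWER BOUNDS

Blum et al. (1999) show that cross-validation and progressive validation are no worse than a test set the size of one fold. Accuracy of order $m^{-1/2}$ with small folds is known under stability assumptions (Bayle et al., 2020), and fails for some algorithms (Nachum et al., 2025).

Other hardness results concern black-box tests of an algorithm's expected risk (Luo and Barber, 2024), or estimating the risk of a given algorithm's output (Gastpar et al., 2024). In our lower bounds the learner may know the algorithm completely, and may discard it to certify a different predictor.

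## 2 WARM UP

This section gives the intuition for the square loss. Suppose that $\mathcal L(w_n)=a+n^{-\alpha}$ for a small $\alpha>0$, so that near $m$ the learning curve has slope $b\asymp m^{-1-\alpha}$. Withholding $k$ examples costs about $bk+k^{-1/2}$. At best this is $m^{-(1+\alpha)/3}$, far more than in (1).

Now let $F_s$ be the loss function of a predictor built from the first $m-s$ examples, and write

$$F_k=(F_k-F_{2k})+(F_{2k}-F_{4k})+\cdots.$$

The excess loss $F_s-F_{2s}$ can be tested on the last $s$ examples, with variance at most $\|F_s-F_{2s}\|^2/s$. For the raw checkpoints this need not help, since predictors of equal risk can find quite different examples difficult.

However, for real-valued predictors $h,h'$,

$$\mathcal L\left(\tfrac{h+h'}2\right)=\tfrac12\mathcal L(h)+\tfrac12\mathcal L(h')-\tfrac14\|h-h'\|^2 .$$

Disagreement can therefore be exchanged for lower risk. We maintain an average of checkpoints which moves only when the move pays for itself, so that $\|F_s-F_{2s}\|^2$ is at most of the order of the drop in risk.

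If the drops follow the learning curve, each scale contributes variance about $b$, and the total $b\log m$ is negligible against $1/m$. If they are larger, the improved risk covers the extra variance.

## 3 MAIN RESULTS

Let $k<M\le 2m$ be powers of two. Outside Section 3.3 and the appendix, sums over $s$ run over powers of two.

For $k\le s\le M$, let $F_s:\mathcal Z\to[0,1]$ be determined by $Z_{1:m-s}$, and so non-random if $s\ge m$. Define

$$g_i=\sum_{k\le s<M,\ s>m-i}\frac{F_s-F_{2s}}{s},\qquad \widehat{\mathcal E}=\sum_{i=1}^m\left[g_i(Z_i)+\lambda g_i(Z_i)^2\right]+\frac L\lambda .\tag{3}$$

**Theorem 1.** *For fixed $0<\lambda\le k/4$, each of the following holds with probability at least $1-\delta$:*

$$P(F_k-F_M)\le\widehat{\mathcal E},\qquad\quad \widehat{\mathcal E}\le P(F_k-F_M)+48\lambda\sum_{k\le s<M}\frac{\|F_s-F_{2s}\|^2}{s}+\frac{2L}{\lambda}.$$

### 3.1 MIXABLE LOSSES

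For $\eta\in(0,1]$, define the mix loss of a posterior and its risk by

$$f_\rho(z)=-\frac1\eta\log\mathbb E_{W\sim\rho}\,e^{-\eta\ell(W,z)},\qquad \mathcal L_\eta(\rho)=Pf_\rho .$$

Theorems 2 and 3 certify $\mathcal L_\eta$, for any bounded loss. The loss is *$\eta$-mixable* (Vovk, 1998) if each finitely supported $\rho$ yields a predictor whose loss is everywhere at most $f_\rho$. The certificate then applies to that predictor. There are three standard examples.

- For the square loss on $[0,1]$, the posterior mean works with $\eta=1/2$.
- For cross-entropy with probabilities at least $p_{\min}\le1/e$, divided by $\log(1/p_{\min})$, the posterior mean works with $\eta=1$.
- In binary classification, suppose abstaining costs $(1-\eta)/2$ (Neu and Zhivotovskiy, 2020). If $q$ is the posterior mass of the minority label, abstain with probability $2q$ and otherwise follow the majority. The expected loss is $q(1-\eta)$ when the majority is right and $1-q(1+\eta)$ when it is wrong. Each is at most $f_\rho$, by $\log(1+x)\le x$ and $e^{\pm\eta}\le1\pm\eta+\eta^2$.

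Write $f\circ g=-\eta^{-1}\log\frac12(e^{-\eta f}+e^{-\eta g})$, so that $f_\rho\circ f_{\rho'}=f_{(\rho+\rho')/2}$.

We use a version of the midpoint estimator of Kanade et al. (2024), which descends from the star estimator of Audibert (2007). Given a finite dictionary of functions and an empirical measure $\widehat P$, let $a$ minimise $\widehat Pa$. Among the $b$ with

$$\widehat P(b-a)\le\tfrac\eta9\,\widehat P(b-a)^2,\tag{4}$$

let $b'$ maximise $\widehat P(b-a)^2$. The *midpoint rule* returns $a\circ b'$.

**The procedure.** Fix powers of two $k<M\le m$ and a reference $w^\star$ determined by $Z_{1:m-M}$.

1. Set $F_M=\ell(w^\star,\cdot)$.
2. For $s=M/2,M/4,\dots,k$, obtain $F_s$ from the midpoint rule on the examples $Z_{m-2s+1:m-s}$, with dictionary $\{F_{2s}\}\cup\{\ell(w_n,\cdot):n\le m-2s\}$.
3. Return the resulting posterior $\hat\rho$, for which $f_{\hat\rho}=F_k$, and the number $\widehat{\mathcal E}$ in (3).

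The posterior has at most $1+2\log_2m$ atoms. We compare it with the best checkpoint, through

$$r_n=\min_{n'\le n}\mathcal L(w_{n'}),\qquad e_s=r_{m-s}-r_m .$$

**Theorem 2.** *Fix $0<\lambda\le\eta k/7000$. For every $\mathcal A$ and $\mathcal D$, with probability at least $1-\delta$,*

$$\mathcal L_\eta(\hat\rho)-\mathcal L(w^\star)\le\widehat{\mathcal E}.$$

*With probability at least $1-2\delta$, we have $\widehat{\mathcal E}\le r_m-\mathcal L(w^\star)+R$, where*

$$R=e_{2k}+C\left[\frac{\log(m/\delta)}{\eta k}+\frac L\lambda+\frac\lambda\eta\left(\sum_{k<s<M}\frac{e_{2s}}s+\frac{(\mathcal L(w^\star)-r_m)_+}{M}\right)\right].$$

*On the same event, $(r_n)$ may be replaced by any non-increasing sequence of upper bounds for it.*

To interpret $R$, let $L\ge1$ and $m\ge3$. Suppose that $e_s\le bs$ for $s\le M$ and $\mathcal L(w^\star)-r_m\le bM$, where $0<b\le1$. Take

$$k\asymp\min\left\{\frac M2,\sqrt{\frac{\log(m/\delta)}{\eta b}}\right\},\qquad \lambda=\min\left\{\frac{\eta k}{7000},\sqrt{\frac{\eta L}{b\log m}}\right\}.$$

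Then

$$R\le C\left(\sqrt{\frac{bL\log m}{\eta}}+\frac{\log(m/\delta)}{\eta M}\right).\tag{5}$$

For the learning curve of Section 2, with $\alpha\le1$, $m/4<M\le m/2$ and $w^\star=w_{m-M}$, this is $m^{-(1+\alpha)/2}$ up to logarithms. We thus obtain a fast rate for the excess risk with no complexity term.

For an arbitrary learning curve, the average of $e_s$ over $m\in[2M,4M)$ is at most $s/(2M)$. Since $R$ is affine in the $e_s$, the bound (5) always holds on average over this range, with $b=1/M$.

### 3.2 FREE CERTIFICATES

A set $\mathcal M\subseteq\mathbb N$ has logarithmic density one if $\sum_{m\in\mathcal M,\,m\le N}1/m\sim\log N$.

**Theorem 3.** *Fix $\eta\in(0,1]$ and $\delta'\in(0,1)$. There is a procedure which, from $Z_{1:m}$ and the checkpoints ($m\ge16$), returns a reference $w^\star_m$ determined by the first $2\lfloor\sqrt m\rfloor$ examples, a posterior $\hat\rho_m$, and a number $\widehat{\mathcal E}_m$. For every $\mathcal A$ and $\mathcal D$:*

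*(i) For every $m$, with probability at least $1-\delta'$, $\ \mathcal L_\eta(\hat\rho_m)-\mathcal L(w^\star_m)\le\widehat{\mathcal E}_m$.*

*(ii) There is a non-random set $\mathcal M$ of logarithmic density one along which*

$$\widehat{\mathcal E}_m\le\min_{n\le m}\mathcal L(w_n)-\mathcal L(w^\star_m)+o_{\mathbb P}(m^{-1/2}).$$

*If $\mathbb Er_n-\mathbb Er_{n+1}=o(1/(n\log n))$, no sample sizes need be excluded.*

The reference leaves $m(1-o(1))$ examples unused, so we can add any test set bound for $\mathcal L(w_m^\star)$. Hoeffding's bound gives a certificate $U_m$ for $\mathcal L_\eta(\hat\rho_m)$ which is valid at every $m$ with probability at least $1-\delta-\delta'$. Along $\mathcal M$ it satisfies

$$U_m\le\min_{n\le m}\mathcal L(w_n)+\xi_m+\sqrt{\frac{\log(1/\delta)}{2m}}+o_{\mathbb P}(m^{-1/2}).$$

Here $\xi_m$ is the mean-zero sampling error of the reference's test loss, of the kind present in every test set bound. The constant $\delta'$ can be arbitrarily small and affects only the remainder. This attains (1).

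Some dependence on the learning curve is unavoidable. Given $m$ uniform examples of a random parity on $m$ bits, Gaussian elimination finds the target whenever the inputs are linearly independent, which has probability above $1/4$. On that event the sample is distributed exactly as if the labels were pure noise.

### 3.3 GENERAL BOUNDED LOSSES

We now certify $\mathcal L$ itself, and allow the checkpoints to be posteriors $\rho_n$. Fix a prior $\pi$, and let

$$\operatorname{dis}(\rho,\rho')=\mathbb E_{(W,W')\sim\rho\otimes\rho'}\,P|\ell(W,\cdot)-\ell(W',\cdot)|.$$

A *profile* consists of $r\in[0,1/2]$, $d\in[0,\infty]$, and non-decreasing sequences $0\le e_s\le\Delta_s$ for $s=1,\dots,m$, with $e_0=0$. A run of $\mathcal A$ *follows* the profile if

$$\mathcal L(\rho_{m-s})\le r+e_s,\quad \mathrm{KL}(\rho_{m-s},\pi)\le d\quad(0\le s\le m),\qquad \operatorname{dis}(\rho_{m-s},\rho_m)\le\Delta_s\quad(1\le s\le m).$$

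The condition $e_s\le\Delta_s$ loses no generality, since disagreement bounds the difference in risk.

Put $v_s=\min(\Delta_s,r)$ for $s\le m$ and $v_s=r$ for $s>m$. With sums now over all integers, define

$$k_d=\frac{mL}{d+L},\qquad \Sigma(k)=\sum_{s>k}\frac{v_s}{(s+k_d)^2},$$

$$\Gamma=1\wedge\min_{0\le k\le m}\left\{e_k+\sqrt{L\,\Sigma(k)}+\frac{L}{k+k_d}\right\}.$$

**Theorem 4.** *Let $\delta\le\min(\delta_0,1/m)$.*

*(i) There is a self-certified learner which uses only the sample, the checkpoints and $\pi$, and returns one of the checkpoints, with the following property. For every $\mathcal D$, with probability at least $1-\delta$, $\ U\le r+C\Gamma$ for every profile that the run follows.*

*(ii) For every profile there are a $\{0,1\}$-valued loss, a prior and a deterministic $\mathcal A$ with the following property. For every self-certified learner there is a $\mathcal D$ under which the run follows the profile with probability at least $0.95$, and $U\ge r+c\Gamma$ with probability at least $3/4$.*

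Thus $\Gamma$ is the minimax price of a certificate, and a KL bound of $d$ is worth $k_d$ withheld examples. Substitution gives the following orders for $r=1/4$, $L\le m/4$ and $v\in[0,1/4]$.

| $e_s$ | $\Delta_s$ | KL bound | Price $\Gamma$ |
|---|---|---|---|
| $v$ | $v$ | $d$ | $\min\{v,\sqrt{vd/m}\}+\sqrt{L/m}$ |
| $s/m$ | $1$ | none | $(L/m)^{1/3}$ |
| $s/m$ | $v+s/m$ | none | $(vL/m)^{1/3}+\sqrt{L\log(m/L)/m}$ |

The first row shows that, for $d\le vm$, the shape of (2) is optimal if only one disagreement level and the divergence are known. The last row shows how much is gained, at unbounded complexity, when nearby checkpoints agree on which examples are difficult.

## 4 PROOFS AND COROLLARIES

We begin with a standard pair of PAC-Bayes inequalities. The first is a form of the unexpected Bernstein bound of Mhammedi et al. (2019).

**Proposition 1.** *Fix $\lambda>0$ and a prior $\pi$ on a set $\Theta$. Let $g_i(\theta,\cdot)$ be determined by $Z_{1:i-1}$, with $|\lambda g_i|\le1/2$. Put*

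$$\mu=\sum_iPg_i,\qquad V=\sum_iPg_i^2,\qquad T=\sum_i\left[g_i(Z_i)+\lambda g_i(Z_i)^2\right],$$

*all functions of $\theta$. Each of the following holds with probability at least $1-\delta$, simultaneously for all posteriors $\nu$:*

$$\mathbb E_\nu\mu\le\mathbb E_\nu T+\frac{\mathrm{KL}(\nu,\pi)+L}\lambda,\qquad \mathbb E_\nu T\le\mathbb E_\nu[\mu+4\lambda V]+\frac{\mathrm{KL}(\nu,\pi)+L}\lambda .$$

*Proof.* For $|x|\le1/2$ we have $e^{-x-x^2}\le1-x$. Also $y=x+x^2$ satisfies $|y|\le\frac32|x|<1$, so $e^y\le1+y+y^2\le1+x+4x^2$. Take $x=\lambda g_i(Z_i)$ and iterate conditional expectations. For each $\theta$ this gives $\mathbb Ee^{\lambda(\mu-T)}\le1$ and $\mathbb Ee^{\lambda(T-\mu-4\lambda V)}\le1$. Integrate over $\pi$, then apply Markov's inequality and the Donsker–Varadhan formula. ∎

*Proof of Theorem 1.* The function $g_i$ is determined by $Z_{1:i-1}$, and $|g_i|\le2/k$. Each $s$ appears in exactly $s$ of the $g_i$, so $\sum_ig_i=F_k-F_M$.

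Put $y_s=\|F_s-F_{2s}\|/\sqrt s$. At most $s$ indices $i$ have $s$ as the smallest scale in their sum. By the triangle inequality and Young's convolution inequality,

$$\sum_i\|g_i\|^2\le\sum_s\Big(\sum_{s'\ge s}\sqrt{s/s'}\;y_{s'}\Big)^2\le(1-2^{-1/2})^{-2}\sum_sy_s^2\le12\sum_sy_s^2 .$$

Apply Proposition 1 with $\Theta$ a single point. ∎

The next result controls the distance from the midpoint rule's output to *every* element of the dictionary, including the previous aggregate.

**Proposition 2.** *For a dictionary of $[0,1]$-valued functions, the output $h$ of the midpoint rule satisfies*

$$\widehat P(h-b)+\tfrac{\eta}{72}\,\widehat P(h-b)^2\le0\quad\text{for every } b \text{ in the dictionary.}$$

*Proof.* Let $\kappa=\eta/9$, and let norms be those of $L^2(\widehat P)$. The function $f\circ g$ lies pointwise between $f$ and $g$. Since $\log\cosh x\ge4x^2/9$ for $|x|\le1/2$,

$$f\circ g=\tfrac{f+g}2-\tfrac1\eta\log\cosh\tfrac{\eta(f-g)}2\le\tfrac{f+g}2-\kappa(f-g)^2 .$$

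Put $D=\|b'-a\|$. Then $\|h-a\|\le D$, and (4) gives $\widehat Ph\le\widehat Pa-\kappa D^2/2$.

If $b$ satisfies (4), then $\|b-h\|\le2D$, so

$$\widehat P(b-h)\ge\kappa D^2/2\ge\tfrac\kappa8\|b-h\|^2.$$

Otherwise,

$$\widehat P(b-h)\ge\kappa\|b-a\|^2+\kappa D^2/2\ge\tfrac\kappa4(\|b-a\|+D)^2\ge\tfrac\kappa4\|b-h\|^2.\qquad∎$$

*Proof of Theorem 2.* Each $F_s$ is determined by $Z_{1:m-s}$, so the first claim follows from Theorem 1.

*Passing to the population.* At stage $s$, condition on $Z_{1:m-2s}$. This fixes the dictionary, which has at most $m$ elements, and so fixes at most $m^3$ functions of the form $X=f\circ g-b$.

Let $\beta=\eta/72$, $Y=X+\beta X^2$ and $t=\beta/4$. Then $Y^2\le2X^2$ and $|tY|\le1$, so $Pe^{-tY}\le\exp(-tPY+2t^2PX^2)$. By Chernoff's bound on the $s$ examples of this stage, with probability at least $1-\delta/m^4$,

$$\widehat PY\ge PX+\frac\beta2PX^2-\varepsilon_s,\qquad \varepsilon_s:=\frac{288\log(m^4/\delta)}{\eta s}.$$

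Take a union bound over stages and functions, and apply Proposition 2. With probability at least $1-\delta$, at every stage and for every $b$ in its dictionary,

$$PF_s+\frac{\eta}{144}\|F_s-b\|^2\le Pb+\varepsilon_s .$$

Write $x_s=PF_s-r_m$, which may be negative. Taking $b$ to be the best available checkpoint, and then $b=F_{2s}$, gives

$$x_s\le e_{2s}+\varepsilon_s,\qquad \|F_s-F_{2s}\|^2\le\frac{144}\eta\,(x_{2s}-x_s+\varepsilon_s).\tag{6}$$

*Paying for the variance.* Let $\omega=48\cdot144\lambda/\eta$, so that $\omega\le k$. Insert (6) into the second part of Theorem 1 and sum by parts. With probability at least $1-2\delta$,

$$\begin{aligned}
\widehat{\mathcal E}+\mathcal L(w^\star)-r_m-\frac{2L}\lambda
&\le x_k+\omega\sum_{k\le s<M}\frac{x_{2s}-x_s+\varepsilon_s}{s}\\
&=\Big(1-\frac\omega k\Big)x_k+\omega\sum_{k<s<M}\frac{x_s}s+\frac{2\omega x_M}M+\omega\sum_{k\le s<M}\frac{\varepsilon_s}s .
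\end{aligned}$$

Every $x_s$ now has a non-negative coefficient, so we may substitute the upper bounds in (6). Finally, $x_M=\mathcal L(w^\star)-r_m$ and $\omega\sum_{s\ge k}\varepsilon_s/s\le\frac43\varepsilon_k$, which gives $R$. Only the monotonicity of $(r_n)$ and the inequality $r_n\ge\min_{n'\le n}\mathcal L(w_{n'})$ were used. ∎

*Proof of Theorem 3.* Let $q=\lfloor\sqrt m\rfloor$, and let $w_m^\star$ minimise the empirical loss on $Z_{q+1:2q}$ among $w_0,\dots,w_q$. Hoeffding's inequality gives $\mathcal L(w^\star_m)\le r_q+o_{\mathbb P}(1)$. The sequence $(r_n)$ is monotone and bounded, so

$$\mathcal L(w_m^\star)-r_m=o_{\mathbb P}(1).\tag{7}$$

For $m\in[2^j,2^{j+1})$ take $M=2^{j-1}$, and note that $2q\le m-M$. For each $i\ge1$ set

$$\lambda_i=2^{i+j/2},\qquad \delta_i=2^{-i}\delta',$$

and let $k_i$ be the least power of two that is at least $7000j\lambda_i/\eta$. Run the procedure for every $i$ with $k_i<M$, and keep the output with the smallest $\widehat{\mathcal E}$. If there is no such $i$, return $w^\star_m$ and $0$. A union bound proves (i).

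For (ii), fix $i$, so that $k_i<M$ for all large $m$. By Theorem 2 and (7), with probability at least $1-2\delta_i$,

$$\sqrt m\left(\widehat{\mathcal E}_m-r_m+\mathcal L(w_m^\star)\right)\le C2^{-i}\left(i+\log\tfrac1{\delta'}\right)+\frac{C2^i}{\eta}\,Y_{m,i}+o_{\mathbb P}(1),\tag{8}$$

where

$$Y_{m,i}=\sqrt m\,(r_{m-2k_i}-r_m)+m\sum_{1\le s<M}\frac{r_{m-2s}-r_m}{s}.$$

Set $Y_{m,i}=0$ for the finitely many $m$ with $k_i\ge M$.

Let $D_j=\mathbb Er_{2^{j-1}}-\mathbb Er_{2^{j+1}}$, so that $\sum_jD_j\le2$. For any integer lag $t\le M$, telescoping gives

$$\sum_{2^j\le m<2^{j+1}}\mathbb E(r_{m-t}-r_m)\le tD_j .$$

Now $k_i$ is of order $j2^{j/2}$ and there are fewer than $j$ scales $s$. Hence, for a constant $C_{i,\eta}$,

$$\sum_{2^j\le m<2^{j+1}}\frac{\mathbb EY_{m,i}}m\le C_{i,\eta}\,jD_j .$$

By Kronecker's lemma, $J^{-1}\sum_{j\le J}jD_j\to0$. So $\mathbb EY_{m,i}$ has logarithmic mean zero for each $i$, and the same holds for $y_m=\sum_i2^{-i}\min(1,\mathbb EY_{m,i})$.

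Each set $\{m:y_m>1/l\}$ therefore has logarithmic density zero. Letting $l$ grow slowly enough with $m$ gives a set $\mathcal M$ of logarithmic density one along which $y_m\to0$. Along $\mathcal M$ we have $Y_{m,i}=o_{\mathbb P}(1)$ for every $i$. Since $i$ in (8) is arbitrary, (ii) follows.

If $\mathbb Er_n-\mathbb Er_{n+1}=o(1/(n\log n))$, then $\mathbb E(r_{m-t}-r_m)=t\cdot o(1/(m\log m))$ uniformly for $t\le m/2$. In that case $\mathbb EY_{m,i}\to0$ along all $m$. ∎

The lower bounds need a signal that can be located reliably while the total evidence for its existence stays bounded. We use a sparse mixture at its detection boundary, in the spirit of Ingster (1997) and Donoho and Jin (2004). An extremal choice of threshold makes the estimate non-asymptotic.

**Proposition 3.** *Let $Q_1\ll Q_0$ be distributions on a finite set with $\chi^2(Q_1,Q_0)\le\chi$, and let $0\le n\le m$. For $\theta\subseteq[N]$, let $\mathcal D_\theta$ have independent coordinates, with law $Q_1$ on $\theta$ and $Q_0$ elsewhere. There are $N\le50e^{3n\chi}$, a distribution on $\theta$, and a rule selecting one coordinate from $n$ examples, such that:*

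*(a) for every $\theta$ in the support, the selected coordinate lies in $\theta$ with probability at least $39/40$;*

*(b) $\mathrm{KL}(\mathbb E_\theta\mathcal D_\theta^m,\mathcal D_\emptyset^m)\le22\,(7+(m-n)\chi)$.*

*Proof.* Let $\Lambda_n$ be the likelihood ratio of $n$ observations of one coordinate. Write $\mathbb P_1,\mathbb P_0$ for probabilities under $Q_1,Q_0$, and put $\beta=1/(7+(m-n)\chi)$.

Choose $\tau>0$ to maximise $t^\beta\,\mathbb P_1(\Lambda_n\ge t)$, and let $p=\mathbb P_1(\Lambda_n\ge\tau)$. Take $K=\lceil4/p\rceil$ groups of $B=\lceil\tau/1000\rceil$ coordinates, so that $N=KB$ and $4\le Kp\le5$. Let $\theta$ contain one uniform coordinate from each group, independently. Select the coordinate with the largest $\Lambda_n$.

*Selection.* The probability that no coordinate in $\theta$ reaches $\tau$ is at most $e^{-4}$. Since $\mathbb P_0(\Lambda_n\ge\tau)\le p/\tau$, the probability that some other coordinate reaches $\tau$ is at most $K(B-1)p/\tau\le1/200$. This proves (a).

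*Evidence.* The groups are independent. The likelihood ratio of a group is the average of $\Lambda_m$ over its coordinates. By Jensen's inequality over the coordinates outside $\theta$, each group contributes at most $\mathbb E_1\log(1+\Lambda_m/B)$ to the divergence.

Write $\Lambda_m=\Lambda_n\Lambda'$, where $\Lambda'$ is independent of $\Lambda_n$ and $\mathbb E_1\Lambda'\le e^{(m-n)\chi}$. By the maximality of $\tau$, Jensen's inequality, and $\tau/B\le1000<e^7$,

$$\mathbb P_1(\Lambda_m/B\ge x)\le p\,(\tau/B)^\beta x^{-\beta}\,\mathbb E_1[\Lambda'^{\beta}]\le e\,p\,x^{-\beta}.$$

The total divergence is therefore at most

$$eKp\int_0^\infty\frac{x^{-\beta}}{1+x}\,dx=\frac{eKp\,\pi}{\sin\pi\beta}\le\frac{5e\pi}{2\beta}\le\frac{22}\beta .$$

*Size.* Since $\mathbb P_1(\Lambda_n<t)\le t$, comparison with $t=1/3$ gives $\tau^\beta p\ge1/3$. Markov's inequality gives $p\le e^{n\chi}/\tau$, so $\tau^{1-\beta}\le3e^{n\chi}$. As $\beta\le1/2$, it follows that $\tau\le9e^{2n\chi}$ and $1/p\le9e^{n\chi}$. Hence $KB\le50e^{3n\chi}$. ∎

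We combine this with a standard consequence of data processing: for any event $E$,

$$\mathbb Q(E)\le\delta\quad\Longrightarrow\quad\mathbb P(E)\le\frac{\mathrm{KL}(\mathbb P,\mathbb Q)+\log2}{L}.\tag{9}$$

The proof of Theorem 4 is in Appendix A.

## 5 ASIDE: A CUBE-ROOT PRICE AT EVERY SAMPLE SIZE

Hoeffding's lemma gives $\mathcal L(\rho)\le\mathcal L_\eta(\rho)+\eta/8$. Optimising $\eta$ in (5) then gives a price of $b^{1/3}$, up to logarithms, for any bounded loss. The hard problems in Theorem 4 depend on $m$, but a single problem can force this price at all sample sizes.

**Theorem 5.** *Fix $\alpha\in(0,1/2)$. There are a $\{0,1\}$-valued loss, an algorithm $\mathcal A$, a random distribution $\mathcal D$ and a constant $c_\alpha>0$ such that, for every $m\ge1$ and every self-certified learner at level $\delta\le\delta_0$,*

$$\mathbb P\left(U\ge\mathcal L(w_m)+c_\alpha m^{-(1+\alpha)/3}\right)\ge2/3 .$$

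*Proof.* Let $n_1=1$, $n_{j+1}=n_j+\lceil n_j^{2(1+\alpha)/3}\rceil$ and $u_j=(1+n_j^{-\alpha})/4$. By the mean value theorem, $u_j-u_{j+1}\ge c_\alpha n_j^{-(1+\alpha)/3}$, and

$$(n_{j+1}-n_j)\,\chi^2\big(\mathrm{Ber}(u_{j+1}),\mathrm{Ber}(u_j)\big)\le\tfrac1{12}(n_{j+1}-n_j)^3\,n_j^{-2-2\alpha}\le1 .$$

For each $j$, take an independent block of bits $(\xi_{j,i})_i$ from Proposition 3, with these two Bernoulli laws and sample sizes $n_j\le n_{j+1}$.

We restrict access to the blocks by secret sharing (Shamir, 1979). Let $p_j$ be a polynomial with $n_j$ independent standard Gaussian coefficients, drawn once as part of $\mathcal D$. An example consists of all the bits, an independent uniform $t\in[0,1]$, and the values $(p_j(t))_j$. A hypothesis is a triple $(j,i,p)$ with $p$ a polynomial. Its loss is $\xi_{j,i}$ if $p(t)$ equals the $j$-th value, and $1$ otherwise.

For $n_j\le m<n_{j+1}$, the algorithm interpolates $p_j$ and selects $i$, using the first $n_j$ examples. Its risk is $u_{j+1}$ with probability at least $39/40$.

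Let $\mathbb Q$ be the same model with $\theta=\emptyset$ in block $j$. Under $\mathbb Q$, hypotheses of level at most $j$ have risk at least $u_j$. A hypothesis of level $j'>j$ has risk $1$ unless $p=p_{j'}$. Given the sample, $p_{j'}$ has a non-atomic law, so $\hat\rho$ almost surely puts no mass on such hypotheses with $p=p_{j'}$. Hence $\mathbb Q(U<u_j)\le\delta$.

The two laws of the sample are at divergence at most $176$. For small $\delta_0$, (9) gives $\mathbb P(U<u_j)\le1/4$. Finally, $1-\frac14-\frac1{40}>\frac23$. ∎

Given any sequence of learners, the reverse Fatou lemma yields one fixed $\mathcal D$ for which these probabilities have upper logarithmic mean at least $2/3$. Since $(1+\alpha)/3<1/2$, Theorem 3 is false with $\mathcal L$ in place of $\mathcal L_\eta$.

## 6 SUMMARY

Under a mixable loss, disagreement between checkpoints can be converted into lower risk. As a result, the same $m$ examples can serve as a full training set and a full test set, for every algorithm and at almost every sample size. For general bounded losses the cost of disagreement is unavoidable, and Theorem 4 determines it up to constants.

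Our constants are large and unoptimised, and we make no claim of numerical gains on small datasets. Theorem 3 certifies an aggregate rather than the last checkpoint. We leave open the exact order of the price in Theorem 4 at fixed $\delta$, and whether Theorem 5 holds for binary classification when the learner may output any classifier.

## A ADDITIONAL PROOFS AND THEOREMS

### A.1 PROOF OF THEOREM 4(i)

Let $H=1+\lfloor\log_2m\rfloor$ and $L'=\log(3H^3/\delta)$. Since $\delta\le\min(\delta_0,1/m)$, we have $L'\le CL$. As $k_d$ is non-decreasing in $L$, replacing $L$ by $L'$ increases $\Gamma$ by at most a constant factor. We make this replacement throughout the proof.

**The learner.** It computes three families of certificates, with $k$, $M$ and $4\lambda$ ranging over $1,2,4,\dots$.

- **(A)** For $\rho_{m-k}$: Theorem 1 with $F_s=\ell(\rho_{m-s},\cdot)$ for $s<M$ and $F_M=0$.
- **(B)** For $\rho_m$: a certificate from (A), plus the bound on $\mathcal L(\rho_m)-\mathcal L(\rho_{m-k})$ from Proposition 1. Here $g_i=(\ell(w,\cdot)-\ell(w',\cdot))/m$, the prior is $\pi\otimes\pi$, the posterior is $\rho_m\otimes\rho_{m-k}$, and $\lambda\le m/4$.
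- **(C)** For $\rho_m$: Proposition 1 with $g_i=\ell(w,\cdot)/m$ and $\lambda\le m/4$.

It returns the smallest, capped at $1$, with the corresponding checkpoint. At most $H^3+2H$ events are involved, so all the certificates are valid with probability at least $1-\delta$. Likewise, all the accompanying upper estimates hold with probability at least $1-\delta$.

On the latter event, optimise $\lambda$ over its grid. Then (A) exceeds $\mathcal L(\rho_{m-k})$ by at most

$$C\left(\sqrt{LV}+L/k\right),\qquad V=\sum_{s=k,2k,\dots,M/2}\|F_s-F_{2s}\|^2/s .$$

The additional slack in (B) is at most $C(\sqrt{\Delta_kL/k_d}+L/k_d)$. The slack in (C) is at most $C(\sqrt{rL/k_d}+L/k_d)$.

**Comparison with $\Gamma$.** We may assume $\Gamma<1$. Let $k^*$ attain the minimum and put $t=k^*+k_d$, so that $t>L>1$. Let $k$ be the largest power of two not exceeding $\max(k^*,k_d)$. Then $k>t/4$, so $L/k\le4\Gamma$.

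For dyadic $s\ge k$, the integers in $(4s,8s]$ contribute at least $v_{2s}/(36s)$ to $\Sigma(k^*)$. Hence

$$L\sum_{s=k,2k,\dots}v_{2s}/s\le36\,\Gamma^2.\tag{10}$$

*Suppose $\Delta_k\le r$.* Let $M$ be the least power of two above $k$ with $M>m$ or $\Delta_M>r$, so that $v_M=r$. For $s<M/2$ we have $\|F_s-F_{2s}\|^2\le\Delta_s+\Delta_{2s}\le2v_{2s}$. For $s=M/2$ we have $\|F_s\|^2\le r+e_s\le2r=2v_{2s}$. By (10), (A) has slack at most $C\Gamma$.

- If $k^*\ge k_d$, then $e_k\le e_{k^*}\le\Gamma$, and (A) suffices.
- Otherwise $k_d\ge k$. Since $\Delta_k\le v_{2k}$, (10) shows that (B) suffices.

*Suppose $\Delta_k>r$.* Then (10) gives $rL/k\le36\Gamma^2$.

- If $k^*\ge k_d$, use (A) with $M=2k$. Here $e_k\le\Gamma$ and $V\le(r+e_k)/k$, so the certificate is at most $r+C\Gamma$.
- Otherwise $k_d\ge k$, and (C) suffices. ∎

### A.2 PROOF OF THEOREM 4(ii)

Let $\epsilon=1/2000$, and take $\delta_0$ small enough that $\epsilon L\ge1$. Put $\Gamma_0=\sqrt{rL/m}+L/m$.

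**Step 0: the case $\Gamma\le16\Gamma_0$.** Use a single hypothesis with $\mathrm{Ber}(r)$ loss, and compare it with $\mathrm{Ber}(r+x)$ for $x=c\Gamma$. For small $c$, the divergence between the samples is at most $4mx^2/(r+x)\le L/10$. By (9), $\mathbb P(U<r+x)\le1/4$.

From now on $\Gamma>16\Gamma_0$. This forces $d\ge L$, since otherwise $k_d>m/2$ and the choice $k=0$ gives $\Gamma\le2\Gamma_0$.

Let $k$ be the largest lag with $e_k\le\Gamma/2$, and put $t=k+k_d$. By the definition of $\Gamma$,

$$\sqrt{L\Sigma(k)}+L/t\ge\Gamma/2 .\tag{11}$$

At $k=m$ the left side is at most $\Gamma_0$, so $k<m$. For $k<s\le m$ we have $\Delta_s\ge e_s>\Gamma/2$.

**Step 1: allocating the signal.** Put $G=\epsilon\Gamma/200$. We construct at most $\epsilon L$ layers, with lags $\sigma_j\in[k,m]$, masses $a_j\in(0,1/4]$ and strengths $\gamma_j\in(0,1]$, such that

$$\sum_ja_j\gamma_j=G,\qquad\sum_j(\sigma_j+k_d)a_j\gamma_j^2\le\epsilon L,\qquad\sum_{j:\,\sigma_j<s}2a_j\le\Delta_s\quad(1\le s\le m).\tag{12}$$

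*Case 1: $L/t\ge\Gamma/4$.* One layer with $\sigma=k$, $a=G$ and $\gamma=1$ satisfies (12).

*Case 2: $t>4L/\Gamma$.* By (11), $L\Sigma(k)\ge\Gamma^2/16$. For $j\ge0$ let $\sigma_j=2^j\lceil t\rceil$ and $a_j=(v_{\sigma_j}-v_{\sigma_{j-1}})/2$, with $v_{\sigma_{-1}}=0$. Splitting the sum at the $\sigma_j$ gives

$$\Sigma(k)\le2\sum_jv_{\sigma_j}/\sigma_j=8\sum_ja_j/\sigma_j .$$

The terms $a_j/\sigma_j$ with $\sigma_j>m$ sum to at most $r/(2m)\le\Gamma^2/(512L)$. The others therefore sum to at least $\Gamma^2/(200L)$, and they number at most $1+\log_2m\le2L$.

Among these others, keep the $\lfloor\epsilon L\rfloor$ largest non-zero terms, or all non-zero terms if there are fewer. Their sum $S$ is at least $\epsilon\Gamma^2/(800L)$. Set $\gamma_j=G/(\sigma_jS)$. Then

$$\gamma_j\le\frac G{tS}\le1,\qquad\sum_ja_j\gamma_j=G,\qquad\sum_j(\sigma_j+k_d)a_j\gamma_j^2\le\frac{2G^2}S\le\epsilon L .$$

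The last condition in (12) follows by telescoping, as does $\sum_ja_j\le r/2$.

**Step 2: the learning problem.** For layer $j$, apply Proposition 3 with

$$Q_0=\mathrm{Ber}(a_j),\qquad Q_1=\mathrm{Ber}(a_j(1-\gamma_j)),\qquad\chi=2a_j\gamma_j^2,\qquad n=m-\sigma_j.$$

This gives bits $(\xi_{j,i})_{i\le N_j}$, which we take to be independent across layers. Add one further independent bit $\zeta$, and set

$$\mathcal W=\prod_j[N_j],\qquad\ell(w,z)=\max\Big(\zeta,\ \max_j\xi_{j,w(j)}\Big).$$

Under $\mathcal D_\emptyset$ all hypotheses have the same risk $u$, and under $\mathcal D_\theta$ they all have risk at most $u$. In Case 1 take $\mathbb E\zeta=r$, so that $u=r+(1-r)G$. In Case 2 choose $\mathbb E\zeta$ so that $u=r+G/8$, which is possible because $\sum_ja_j\le r/2$. In both cases,

$$r+G/8\le u\le r+G\le3/4.$$

The algorithm sets $w(j)=1$ until time $m-\sigma_j$. From that time on it uses the coordinate selected by Proposition 3. The prior is uniform.

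**Step 3: the run follows the profile.** If $d<\infty$ then $m\le2dk_d/L$, so (12) gives

$$\log|\mathcal W|\le4\epsilon L+6m\sum_ja_j\gamma_j^2\le16\epsilon d\le d .$$

The checkpoints $w_{m-s}$ and $w_m$ differ only in layers with $\sigma_j<s$. Their losses can differ only if one of the two chosen bits in such a layer equals $1$. By (12), their disagreement is at most $\Delta_s$.

Let $\mathcal S$ be the set of layers in which selection succeeds. For every $\theta$ in the support, Markov's inequality shows that $\sum_{j\in\mathcal S}a_j\gamma_j\ge G/2$ with probability at least $0.95$. On this event $\mathcal L(w_m)=r$ in Case 1, while in Case 2

$$\mathcal L(w_m)=1-(1-u)\prod_{j\in\mathcal S}\left(1+\frac{a_j\gamma_j}{1-a_j}\right)\le u-\frac{(1-u)G}2\le r .$$

For $s\le k$ we have $w_{m-s}=w_m$. For $s>k$ we have $\mathcal L(w_{m-s})\le u\le r+e_s$.

**Step 4: no better certificate exists.** Under $\mathcal D_\emptyset$ every posterior has risk $u$, so $U<u$ has probability at most $\delta$. By Proposition 3 and (12),

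$$\mathrm{KL}(\mathbb E_\theta\mathcal D_\theta^m,\mathcal D_\emptyset^m)\le22(7\epsilon L+2\epsilon L)\le L/10 .$$

By (9), $U<u$ has probability at most $1/4$ under the mixture, and hence under some $\mathcal D_\theta$. ∎

### A.3 LEARNERS THAT OUTPUT ARBITRARY CLASSIFIERS

**Proposition 4.** *For $r\in[1/8,1/4]$, Theorem 4(ii) holds for binary classification, even if the self-certified learner may output any randomised classifier.*

*Proof.* Keep the layers from Step 1 and put $u=r+rG/4$. Let the label $Y$ be uniform on $\{\pm1\}$. The features are $Y\zeta$ and the $Y\xi_{j,i}$, where $\zeta\sim\mathrm{Ber}(1-2u)$ and the $\xi_{j,i}$ are independent of $Y$ and of $\zeta$.

Under $Q_1$, the variable $\xi_{j,i}$ equals $\pm1$ with probabilities $a_j(1\pm\gamma_j)/2$, and is $0$ otherwise. The law $Q_0$ is the same with $\gamma_j=0$, so $\chi^2(Q_1,Q_0)=a_j\gamma_j^2$.

Hypothesis $w$ predicts the first non-zero value among $Y\zeta$ and its chosen features, or $+1$ if there is none. Since $\sum_ja_j\le1/4$,

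$$\mathcal L(w_m)\le u-\tfrac34u\sum_{j\in\mathcal S}a_j\gamma_j,$$

which is at most $r$ on the event in Step 3. Under $\mathcal D_\emptyset$ the Bayes risk is $u$. The rest of Steps 3 and 4 is unchanged.

In Step 0, use only the feature $Y\zeta$, and compare $\mathbb E\zeta=1-2r$ with $\mathbb E\zeta=1-2(r+x)$. ∎
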